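# A non-monotone pattern search for roots of nonlinear systems: complexity bounds from the Brouwer degree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pattern search for $F(x)=0$ is usually guaranteed only to approach a stationary point of $\|F\|^2$. We analyse a randomized coordinate search whose reference value is a random multiple of the current merit value, and we bound the cost of reaching a small residual. Let $F$ be Lipschitz on a compact set $Q\subset\mathbb R^n$ that can be sampled uniformly, with $\|F\|\ge R$ on the boundary and with non-zero Brouwer degree. Given $R$ and a Lipschitz constant, the method reaches $\|F\|\le\epsilon$ after $O(n^4\mathcal K_\epsilon^2\log^2(2R/\epsilon))$ expected evaluations of $\|F\|$. The condition number $\mathcal K_\epsilon$ is built from the degree, the volumes of $Q$ and of the level sets, and the adjugate of the Jacobian. It may be exponentially large, but it allows singular Jacobians, and it can be at most 3 in the presence of infinitely many spurious local minimizers. Its exponent is optimal for methods that see only $\|F\|$. On a rescaled residual, the same search solves a Kostlan random system of $p$ complex homogeneous equations of common degree $D$ in $p+1$ variables. Outside a set of systems of probability $0.01$, it reaches residual $\tau$ on the unit sphere after $O(p^7\log(2D)\log^2(2p/\tau))$ expected evaluations.

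**KEYWORDS** Nonlinear equation; pattern search; non-monotone technique; Brouwer degree; evaluation complexity; random polynomial system

**AMS SUBJECT CLASSIFICATIONS** 65H10; 90C56; 65Y20

## 1. Introduction

We study the system

$$F(x)=0,\quad x\in Q\subset\mathbb R^n, \tag{1}$$

where $F:Q\to\mathbb R^n$ is Lipschitz and only the number $\|F(x)\|$ is available. Pattern search [24] treats (1) by minimizing the merit function $\frac12\|F\|^2$ on a mesh. Gasparo *et al.* [13] combined it with the non-monotone rule of Grippo *et al.* [14]. Amini, Kimiaei and Khotanlou [3] adjusted the strength of that rule through a ratio of merit values, and let the reference value exceed all stored values.

The theory of these methods concerns stationary points. For a Lipschitz gradient, direct search makes the gradient smaller than $\epsilon$ in $O(\epsilon^{-2})$ iterations [27]. Ding, Tran and Vicente [11] recently obtained the same order for the max-type non-monotone rule, and linear rates are known under strong convexity [17]. However, a stationary point with a singular Jacobian need not solve (1). Non-monotone rules are often proposed as a way past such points, see e.g. [4]. This raises two questions: how much non-monotonicity should be used, and what does it then cost to find a root?

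A standard reason for a root to exist is a non-zero Brouwer degree. Global Newton and homotopy methods [8,22,23] exploit it by tracing a curve, which requires the vector $F$ and often its Jacobian. The degree alone does not make the problem tractable [16], so any bound must contain some measure of conditioning.

We show that a pattern search can exploit the degree without tracing a curve. The method takes random coordinate steps and tolerates a relative increase of about $2/n$ in the merit function. Our results are the following.

- **Theorem 4.5.** Suppose that $\|F\|\ge R$ on $\partial Q$, that the degree is non-zero, that $Q$ can be sampled uniformly, and that $R$ and a Lipschitz constant are known. Then residual $\epsilon$ is reached after $O(n^4\mathcal K_\epsilon^2\log^2(2R/\epsilon))$ expected evaluations, with $\mathcal K_\epsilon$ defined in (6). For an affine system with $Q$ a level set, $\mathcal K_\epsilon$ is the usual condition number. It is large when $Q$ has much greater volume than the level set. No convexity, monotonicity, non-singularity or continuity of the Jacobian is assumed.
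- **Proposition 4.6.** No method using only values of $\|F\|$ has a smaller exponent of $\mathcal K_\epsilon$.
- **Theorem 5.5.** With probability $1-\delta$, a complex Kostlan system of $p$ equations of common degree $D$ is solved to residual $\tau$ with an expected number of evaluations polynomial in $p$, $\log D$, $\log(1/\tau)$ and $1/\delta$.

The last model is that of Smale's seventeenth problem. The polynomial-time methods that we know for it use continuation [6,9], and the best of them take a number of steps or evaluations polynomial in $p$ and $D$ [10,18]. Our count is logarithmic in $D$ and uses only residual norms. On the other hand, it holds in probability rather than on average, and it gives a small residual rather than a certified approximate zero. For real systems with more unknowns than equations, a descent method using Hessians is analysed in [20].

Several ingredients are classical. The acceptance test is a slice-sampling step [21]. Temperatures that vanish with the objective appear in [7], and weights inverse to the volume of a level set in [15]. Hitting times are bounded by flows in electrical network theory [19]. Our two flows come from the global Newton field [8,23] and from the random homotopy of Beltrán and Pardo [6]. Random walks on non-convex sets have been analysed for bi-Lipschitz images of convex sets [1] and under an assumed Poincaré inequality [25], whereas our level sets may be disconnected. What we believe to be new is the use of the flows behind existence proofs to bound the running time of a search that never computes them.

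*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $|S|$ for Lebesgue measure, and $B_s$ for the open ball of radius $s$ about the origin. We put $\omega_n:=|B_1|$. The adjugate of a matrix satisfies $A\operatorname{adj}A=(\det A)I$. The letter $C$ denotes an absolute constant that may change from line to line.

*Organization.* Section 2 recalls the pattern search framework, and Section 3 gives the new rule. Section 4 proves the general bound. Section 5 treats three families of test problems, and Section 6 concludes.

## 2. The generalized pattern search method

We use the coordinate pattern $\{\pm e_1,\dots,\pm e_n\}$ and step-sizes $\Delta_k$ that are integer powers of two. Let $f$ be the merit function and $f_k:=f(x_k)$. A trial point is accepted if

$$f(x_k+\Delta_kd_k)<\Lambda_k, \tag{2}$$

where $d_k$ belongs to the pattern and $\Lambda_k$ is the ***reference value***.

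Monotone search takes $\Lambda_k=f_k$. The max-type rule takes $\Lambda_k=f_{l(k)}$, the largest of several recent values, and the rule in [2] takes a convex combination of these two numbers. In each case $f_{l(k)}$ is non-increasing. A ridge higher than $f_{l(k)}$ can therefore be passed only by a step long enough to jump over it.

The rule in [3] has two further features. It is governed by the ratio $f_{l(k)}/f_k$, which is meaningful because the optimal value is zero, and it permits $\Lambda_k>f_{l(k)}$. We keep both ideas, but we prescribe the distribution of the ratio $\Lambda_k/f_k$ instead of computing it from a memory.

## 3. The new non-monotone strategy

Let $Q\subset\mathbb R^n$ be compact with $|Q|>0$. Let $r:Q\to[0,R]$ be an $L$-Lipschitz residual function, put $f:=\frac12r^2$, and fix $m\ge1$. For problem (1) we take

$$r:=\min\{\|F\|,R\},\qquad m:=n. \tag{3}$$

With $U_k$ uniform on $(0,1)$, the new reference value is

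$$\Lambda_k:=U_k^{-2/m}f_k. \tag{4}$$

The corresponding residual is $\rho_k:=\sqrt{2\Lambda_k}$. Let $\Delta(\rho)$ be the largest integer power of two not exceeding $\rho/(8m\sqrt n\,L)$, and put $R_*:=2^{1/m}R$.

**Algorithm 1: RNPS (Randomized Non-monotone Pattern Search)**

**Input:** $Q$, $R$, $L$, $m$ and $\epsilon\in(0,R)$. All random draws are independent.

(S.0) Draw $x_0$ uniformly from $Q$ and set $k:=0$.

(S.1) If $r(x_k)\le\epsilon$, **stop** and return $x_k$.

(S.2) Compute $\Lambda_k$ by (4), and $\rho_k:=\sqrt{2\Lambda_k}$.

(S.3) If $\rho_k\ge R_*$, ***restart***: draw $x_{k+1}$ uniformly from $Q$ and go to (S.5).

(S.4) Draw $d_k$ uniformly from the pattern and set $\Delta_k:=\Delta(\rho_k)$. If $x_k+\Delta_kd_k$ lies in $Q$ and satisfies (2), take it as $x_{k+1}$. Otherwise set $x_{k+1}:=x_k$.

(S.5) Set $k\leftarrow k+1$ and go to (S.1).

Let $N_\epsilon$ be the index at which the algorithm stops. At most $N_\epsilon+1$ values of $r$ are used.

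**Remark 3.1:** Rule (4) makes the search reversible for the density $r^{-m}$. Near a regular root of (1), the set $\{r<s\}$ has volume proportional to $s^n$. The choice $m=n$ therefore gives every order of magnitude of the residual the same weight. Climbing is penalized exactly as much as it is favoured by the growth of the level sets.

For problem (1) we assume the following.

(H1) $Q$ is the closure of a bounded open set, $F$ is $L$-Lipschitz on $Q$, and $\|F\|\ge R>0$ on $\partial Q$.

(H2) The Brouwer degree $\nu:=\deg(F,\operatorname{int}Q,0)$ is not zero.

Write $Q_s:=\{x\in Q: r(x)<s\}$, and for $0<s\le R$ define

$$V(s):=\begin{cases}|Q_s|/|B_s|,& s<R,\\ |Q|/|B_R|,& s=R,\end{cases}\qquad W(s):=\frac{L^2}{|B_s|}\int_{Q_s}\|\operatorname{adj}F'(x)\|^2\,dx. \tag{5}$$

The condition number is

$$\mathcal K_\epsilon:=\frac1{|\nu|}\Big(\sup_{\epsilon/2\le s\le R}V(s)\cdot\sup_{\epsilon/2\le s\le R}W(s)\Big)^{1/2}. \tag{6}$$

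**Remark 3.2:** If $F(x)=Ax-c$ with $A$ non-singular, $Q=\{\|F\|\le R\}$ and $L=\|A\|$, then $\mathcal K_\epsilon=\|A\|\|A^{-1}\|$. Under (H1) and (H2), $\mathcal K_\epsilon$ is always finite. If $F$ is also $C^1$ with a non-singular Jacobian at each root, the inverse function theorem shows that $\mathcal K_\epsilon$ stays bounded as $\epsilon\to0$, whatever singularities occur elsewhere.

We return to a general $r$. Put $\Omega:=\{x\in Q:r(x)>\epsilon\}$, and let $\pi$ be the finite measure $r^{-m}dx$ on $\Omega$. For $x\in\Omega$, let $\alpha(x)$ be the probability of a restart from $x$, and set

$$\mathcal Tg(x):=\mathbb E\big[g(x_{k+1})\,1_{\{\text{no restart}\}}\mid x_k=x\big].$$

Write $\partial_{\rho,i}g(x):=g(x+\Delta(\rho)e_i)-g(x)$. Let $S_{\rho,i}$ be the set of $x$ such that both $x$ and $x+\Delta(\rho)e_i$ lie in $Q_\rho$. Define

$$\mathcal E(\phi,g):=\frac1{2R^m}\int_Q\phi g\,dx+\frac1{2n}\sum_{i=1}^n\int_0^{R_*}\!\!\int_{S_{\rho,i}}\partial_{\rho,i}\phi\;\partial_{\rho,i}g\;dx\,\frac{m\,d\rho}{\rho^{m+1}}. \tag{7}$$

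We use (7) only for bounded Borel functions, one of which is constant on $Q\setminus\Omega$. Then only $\rho>\epsilon$ contributes, and the integrals converge.

**Lemma 3.1:** *Algorithm 1 has the following properties.*

(P1) *$\alpha\,d\pi=dx/(2R^m)$ on $\Omega$.*

(P2) *If $\phi$ vanishes outside $\Omega$, then $\int\phi\,(g-\mathcal Tg)\,d\pi=\mathcal E(\phi,g)$.*

(P3) *The operator $\mathcal T_\Omega g:=\mathcal T(1_\Omega g)$ is symmetric with respect to $\pi$.*

**Proof:** Given $x_k=x$, the variable $\rho_k$ has density $m\,r(x)^m\rho^{-m-1}$ on $(r(x),\infty)$. Hence $\alpha=(r/R_*)^m$, which is (P1). Moreover,

$$g(x)-\mathcal Tg(x)=\alpha(x)g(x)+\frac{r(x)^m}{2n}\sum_{d}\int_0^{R_*}1_{\{x,\;x+\Delta(\rho)d\,\in Q_\rho\}}\big(g(x)-g(x+\Delta(\rho)d)\big)\frac{m\,d\rho}{\rho^{m+1}},$$

where $d$ runs through the pattern. Multiply by $\phi r^{-m}$ and integrate. Translating $x$ by $\Delta(\rho)e_i$ in the term $d=-e_i$ and adding it to the term $d=e_i$ gives (P2). Since $\mathcal E$ is symmetric, (P3) follows. ■

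## 4. Convergence analysis

The first three statements hold for a general residual function $r$. We begin with a version of the commute-time bound for electrical networks [19].

**Lemma 4.1:** *Let $g(x)$ be the probability that the search, started at $x$, stops before its first restart. Then $g=1$ on $Q\setminus\Omega$, and if $\mathcal E(g,g)>0$,*

$$\mathbb EN_\epsilon\le\pi(\Omega)/\mathcal E(g,g).$$

**Proof:** The restarts divide the run into independent, identically distributed excursions. Each one ends successfully with probability $q=|Q|^{-1}\int_Qg$. Since $g=\mathcal Tg$ on $\Omega$, (P2) gives $\mathcal E(1-g,g)=0$. Therefore

$$\mathcal E(g,g)=\mathcal E(1,g)=\frac{q|Q|}{2R^m}.$$

By (P1) and (P3), the expected number of iterates of one excursion that lie in $\Omega$ is

$$\frac1{|Q|}\sum_{k\ge0}\int_\Omega\mathcal T_\Omega^k1\,dx=\frac{2R^m}{|Q|}\int\sum_{k\ge0}\mathcal T_\Omega^k\alpha\,d\pi\le\frac{2R^m}{|Q|}\,\pi(\Omega).$$

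The inequality holds because $\sum_k\mathcal T_\Omega^k\alpha$ is the probability of restarting before stopping. By Wald's identity, $\mathbb EN_\epsilon$ is this expected number divided by $q$. ■

Fix an open set $G$ such that the closed ball of radius $R/(4mL)$ about each point of $G$ lies in $Q$. A Lipschitz function $u:G\to[0,1]$ is called ***admissible*** if $u=1$ wherever $r\le\epsilon/2$. The next lemma passes from mesh differences to gradients.

**Lemma 4.2:** *Let $g:Q\to[0,1]$ be Borel with $g=1$ on $Q\setminus\Omega$. There is an admissible $u$ such that*

$$\int_Gu^2\,dx\le8R^m\mathcal E(g,g),\qquad\int_{G\cap\{r>\epsilon/2\}}\|\nabla u\|^2r^{2-m}\,dx\le Cm^2n^2L^2\,\mathcal E(g,g).$$

**Proof:** Extend $g$ by zero, and let $g_h(x)$ be its mean over $x+[-h/2,h/2]^n$. This function is Lipschitz. Put $s(x):=r(x)/(4m\sqrt nL)$. For $x\in G$ with $r(x)>0$, let $h=h(x)$ be the power of two with $h\le s(x)<2h$, and define

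$$u(x):=\Big(2-\frac{s(x)}h\Big)g_h(x)+\Big(\frac{s(x)}h-1\Big)g_{2h}(x).$$

Set $u:=1$ where $r=0$. Every $y\in x+[-h,h]^n$ is within distance $r(x)/(4mL)$ of $x$. Hence

$$y\in Q,\qquad|r(y)-r(x)|\le r(x)/(4m). \tag{8}$$

In particular $u=1$ where $r\le4\epsilon/5$. The formulas for consecutive values of $h$ agree where they meet, so $u$ is admissible.

(a) *The first bound.* Where $h(x)=h$, we have $u^2\le(g^2)_h+(g^2)_{2h}$. By (8), the cubes involved lie in $\{y\in Q:3h/4\le s(y)<5h/2\}$. Each $y$ belongs to at most two of these sets. Also $u=g$ where $r=0$. Thus $\int_Gu^2\le4\int_Qg^2\le8R^m\mathcal E(g,g)$.

(b) *A pointwise gradient bound.* The statements in this step hold for almost every $x$, by Fubini's theorem. Let $\xi$ be uniform on $\{-1,1\}^n$ and let $t$ be independent and uniform on $[0,1]$. Since $g_{2h}(x)=\mathbb E\,g_h(x+h\xi/2)$,

$$|g_{2h}(x)-g_h(x)|\le\tfrac12h\sqrt n\;\mathbb E\|\nabla g_h(x+th\xi/2)\|.$$

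Together with $\|\nabla s\|\le1/(4m\sqrt n)$, this gives

$$\|\nabla u(x)\|\le\|\nabla g_h(x)\|+\mathbb E\|\nabla g_h(x+h\xi/2)\|+\mathbb E\|\nabla g_h(x+th\xi/2)\|. \tag{9}$$

The $i$th partial derivative of $g_h$ at $x$ equals $h^{-1}\mathbb E[g(x+Y+he_i)-g(x+Y)]$, where $Y$ is uniform on the face $y_i=-h/2$ of $[-h/2,h/2]^n$.

Put $\gamma:=2^{1/(2m)}$ and let $\gamma r(x)<\rho<\gamma^2r(x)$. Then $\rho<R_*$ and $\Delta(\rho)\in\{h/2,h\}$. A difference of length $h$ is thus a sum of one or two differences of length $\Delta(\rho)$. By (9) and Jensen's inequality,

$$\|\nabla u(x)\|^2\le\frac9{\Delta(\rho)^2}\sum_{i=1}^n\mathbb E\big[(\partial_{\rho,i}g)(x+Z_i)^2\big]. \tag{10}$$

Here the law of the random vector $Z_i$ depends only on $i$, $h$ and $\Delta(\rho)$, and both $Z_i$ and $Z_i+\Delta(\rho)e_i$ lie in $[-h,h]^n$. Since $1+1/(4m)<\gamma$, (8) shows that $x+Z_i\in S_{\rho,i}$.

(c) *The second bound.* We have

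$$\Delta(\rho)\ge\frac{r(x)}{16m\sqrt nL},\qquad\int_{\gamma r(x)}^{\gamma^2r(x)}\frac{m\,d\rho}{\rho^{m+1}}\ge\frac{r(x)^{-m}}5.$$

Hence (10) yields

$$\|\nabla u(x)\|^2r(x)^{2-m}\le Cm^2nL^2\sum_{i=1}^n\int_{\gamma r(x)}^{\gamma^2r(x)}\mathbb E\big[(1_{S_{\rho,i}}\partial_{\rho,i}g)(x+Z_i)^2\big]\frac{m\,d\rho}{\rho^{m+1}}.$$

Integrate over $x$ and exchange the integrals. For fixed $\rho$ only two values of $h$ occur, and for each of them the shift $Z_i$ disappears by translation invariance. Comparison with (7) completes the proof. ■

**Corollary 4.3:** *Suppose that $a,b\ge0$ are measurable functions on $G$ such that*

$$1\le\int_Ga\,u\,dx+\int_Gb\,\|\nabla u\|\,dx\quad\text{for every admissible }u. \tag{11}$$

*Then*

$$\mathbb EN_\epsilon\le C\,\pi(\Omega)\Big(R^m\int_Ga^2\,dx+m^2n^2L^2\int_{G\cap\{r>\epsilon/2\}}b^2r^{m-2}\,dx\Big).$$

**Proof:** We may assume that the bracket is finite. Take $g$ from Lemma 4.1 and $u$ from Lemma 4.2. We have $\nabla u=0$ almost everywhere on $\{r\le\epsilon/2\}$. Squaring (11) and applying the Cauchy–Schwarz inequality shows that $C\mathcal E(g,g)$ times the bracket is at least one. Now apply Lemma 4.1. ■

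The weights $a$ and $b$ occur only in the analysis. For problem (1) they are supplied by the degree. We use the standard formula for Lipschitz maps [12], which under (H1) reads

$$\int_{Q_s}\det F'(x)\,dx=\nu|B_s|,\qquad0<s\le R. \tag{12}$$

**Lemma 4.4:** *Suppose that* (H1) *and* (H2) *hold, and use* (3). *Put $G:=Q_{R(1-1/(4n))}$ and $R_1:=R(1-1/(2n))$. Then* (11) *holds with*

$$a=\frac{|\det F'|}{|\nu|\,|B_{R_1}|},\qquad b=\frac{\|\operatorname{adj}F'\|}{|\nu|\,n\omega_n\,r^{n-1}}\,1_{\{r>\epsilon/2\}}.$$

**Proof:** By (H1), every point of $G$ is farther than $R/(4nL)$ from $\partial Q$, so $G$ is a permitted set. Consider the Lipschitz field

$$v(y):=\frac y{n\omega_n}\Big(\max\{\|y\|,\epsilon/2\}^{-n}-R_1^{-n}\Big)_+,\qquad\operatorname{div}v=\frac{1_{B_{\epsilon/2}}}{|B_{\epsilon/2}|}-\frac{1_{B_{R_1}}}{|B_{R_1}|}.$$

The support of $v\circ F$ is a compact subset of $G$. We claim that

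$$\int_Gu\,(\operatorname{div}v)(F)\det F'\,dx=-\int_G\nabla u^{\mathrm T}(\operatorname{adj}F')\,v(F)\,dx. \tag{13}$$

For smooth $F$, the columns of $\operatorname{adj}F'$ are divergence-free by Piola's identity. If $v$ is also smooth, then $\operatorname{div}[(\operatorname{adj}F')v(F)]=(\operatorname{div}v)(F)\det F'$, and (13) is integration by parts. Mollification and dominated convergence extend it to Lipschitz $F$. Finally we mollify $v$. The divergences converge boundedly off two spheres, and by the area formula $\det F'=0$ almost everywhere on the preimage of these spheres. This proves (13).

For admissible $u$, formula (12) shows that the left side of (13) is

$$\nu-|B_{R_1}|^{-1}\int_{Q_{R_1}}u\det F'\,dx.$$

Since $\|v(y)\|\le\|y\|^{1-n}/(n\omega_n)$, inequality (11) follows. ■

The field $(\operatorname{adj}F')v(F)$ is parallel to the Newton direction and reverses its sense where $\det F'$ changes sign. It therefore climbs the ridges that stop a descent method. We can now prove the main theorem.

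**Theorem 4.5:** *Suppose that* (H1) *and* (H2) *hold, and run Algorithm 1 with* (3). *For every $\epsilon\in(0,R)$ it stops almost surely at a point with $\|F(x)\|\le\epsilon$, and*

$$\mathbb EN_\epsilon\le\frac{Cn^4}{\nu^2}\Big(V(R)+\int_{\epsilon/2}^RV(s)\frac{ds}s\Big)\Big(W(R)+\int_{\epsilon/2}^RW(s)\frac{ds}s\Big). \tag{14}$$

*In particular,*

$$\mathbb EN_\epsilon\le Cn^4\mathcal K_\epsilon^2\log^2(2R/\epsilon).$$

**Proof:** The identity $r^{-n}=R^{-n}+n\int_r^Rs^{-n-1}ds$ gives

$$\pi(\Omega)\le\omega_n\Big(V(R)+n\int_\epsilon^RV(s)\frac{ds}s\Big).$$

Take $a$ and $b$ from Lemma 4.4. The same identity gives

$$n^4L^2\int_{G\cap\{r>\epsilon/2\}}b^2r^{n-2}\,dx\le\frac{n^2}{\nu^2\omega_n}\Big(W(R)+n\int_{\epsilon/2}^RW(s)\frac{ds}s\Big).$$

Since $|\det F'|\le L\|\operatorname{adj}F'\|$ and $R_1^n\ge R^n/2$, we also have $R^n\int_Ga^2\le4W(R)/(\nu^2\omega_n)$. Corollary 4.3 now yields (14), and the last bound follows from (6). ■

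**Proposition 4.6:** *Let $K^2\ge(n+1)^n$. Consider any randomized method that sees only values of $\|F\|$ and evaluates at most $K^2/6$ points. There is a system satisfying* (H1) *and* (H2) *on the closed unit ball, with $R=1$ and $\mathcal K_\epsilon=K$ for all $\epsilon\in(0,1)$, on which the method finds a residual below one with probability less than $1/2$.*

**Proof:** Put $\sigma:=K^{-2/n}\le1/(n+1)$. For $z$ uniform in $B_{1-\sigma}$, let

$$F(x):=\frac{x-z}{\max\{\sigma,\|x-z\|\}}.$$

Then $L=1/\sigma$, $\nu=1$, $\sup V=1$ and $W\equiv\sigma^{-n}$, so $\mathcal K_\epsilon=K$.

Fix the random choices of the method, and consider the points it evaluates when every answer is one. Each of them lies within distance $\sigma$ of $z$ with probability at most $(\sigma/(1-\sigma))^n\le e/K^2$. The success probability is thus at most $e/6$ on average over $z$, and hence for some $z$. ■

## 5. Test problems

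We now derive explicit bounds for three families of systems.

### 5.1. Deep local minimizers

**Example 5.1:** Fix $M>1$. Let $\varphi$ be the continuous odd function with slopes $\pm1$ that behaves as follows on $(0,\infty)$. For $j=\dots,-2,-1$ in turn, it rises to $M^{j+1}$ and then falls to $M^j$. Afterwards it increases for ever.

The falling pieces have total length one, so $|\varphi(t)-t|\le2$. Almost every value is taken at most three times. In any orthonormal coordinates, put

$$F(x):=(\varphi(x_1),x_2,\dots,x_n),\qquad Q:=\overline B_{2n+2},\quad R:=2n,\quad L:=1.$$

Then (H1) holds and $\nu=1$. Since $F'$ is orthogonal almost everywhere, the area formula gives $|Q_s|\le3|B_s|$. Also $V(R)=(1+1/n)^n<3$, so $\mathcal K_\epsilon\le3$.

For each $j\le-1$ there is a strict local minimizer with residual $M^j$, and every path from it to the root reaches residual $M^{j+1}$. Nevertheless $\mathbb EN_\epsilon\le Cn^4\log^2(4n/\epsilon)$, uniformly in $M$.

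### 5.2. Random right-hand sides

For the next family, no lower bound on any singular value is needed, even at the roots.

**Corollary 5.2:** *Let $T:\mathbb R^n\to\mathbb R^n$ be Lipschitz with $\|T(x)\|\le1$. Suppose that the singular values of $T'(x)$ sum to at most $\theta$ almost everywhere. Let $c$ be uniform in $B_n$, and apply Algorithm 1 with* (3) *to $F(x):=x+T(x)-c$, taking $Q:=c+\overline B_{n+1}$, $R:=n$ and $L:=1+\theta$. For each $\epsilon\in(0,n)$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $c$,*

$$\mathbb E[N_\epsilon\mid c]\le C\delta^{-2}(1+\theta)^2e^{2\theta}\,n^4\log^2(2n/\epsilon).$$

**Proof:** Here (H1) holds, $\nu=1$ and $V(R)\le e$. Each singular value of $F'$ exceeds the corresponding one of $T'$ by at most one, so $\|\operatorname{adj}F'\|\le e^\theta$.

Let $k$ be the density of the sum of $c$ and an independent uniform point of $B_s$. By Fubini's theorem,

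$$\mathbb E|Q_s|/|B_s|\le\int k(x+T(x))\,dx.$$

The density $k$ is radial, non-increasing and at most $1/|B_n|$. If $\{k>t\}$ is a ball of radius $\varrho$, its preimage under $x\mapsto x+T(x)$ has volume at most $|B_{\varrho+1}|\le e(|B_\varrho|+|B_n|)$. Integration over $0<t<1/|B_n|$ gives $\mathbb E|Q_s|/|B_s|\le2e$. Now apply Markov's inequality to the two factors in (14). ■

### 5.3. Random polynomial systems

A ***Kostlan system*** with degrees $D_1,\dots,D_p\ge1$ is the map $F:\mathbb C^{p+1}\to\mathbb C^p$ with components

$$F_i(z):=\sum_{|\mu|=D_i}c_{i\mu}\binom{D_i}{\mu}^{1/2}z^\mu.$$

The $c_{i\mu}$ are independent standard complex Gaussians, with $\mathbb E|c_{i\mu}|^2=1$. Put $D:=\max D_i$, $D_0:=\min D_i$ and $\mathsf D:=\operatorname{diag}(D_i)$.

We use three standard facts [9]. First, the law of $F$ is unitarily invariant. Second, for a fixed unit vector $z$, write $F'(z)|_{z^\perp}=\mathsf D^{1/2}A(z)$ in an orthonormal basis of $z^\perp$. Then the entries of $F(z)$ and $A(z)$ are independent standard complex Gaussians. Third, outside a proper complex algebraic cone $\Sigma$, every system has $\mathcal B:=\prod D_i$ projective roots, all simple.

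The Fubini–Study volume of $\mathbb{CP}^p$ is $\pi^p/p!$. We write $dz$ for the normalized volume.

Let $\Psi$ be the distribution function of $\|F(z)\|$ for a unit vector $z$. Its density is $\psi(s)=2s^{2p-1}e^{-s^2}/(p-1)!$. We identify $\mathbb C^{p+1}$ with $\mathbb R^n$ and run Algorithm 1 with

$$n:=2p+2,\quad m:=2p,\quad R:=1,\quad Q:=\{1\le\|x\|\le2\},\quad r(x):=H\big(\|F(x/\|x\|)\|\big), \tag{15}$$

where $H:=\Psi^{1/m}$.

We have $\Psi(s)=s^{2p}\chi(s)/p!$, where $\chi(s)$ is the mean of $e^{-s^2\|y\|^2}$ over the unit ball of $\mathbb C^p$. The function $\chi$ is decreasing and lies between $e^{-s^2}$ and $1$. Since $(p/e)^p\le p!\le p^p$,

$$0\le H'\le\sqrt{e/p},\qquad H(s)\ge s/\sqrt{ep}\quad\text{for }0\le s\le\sqrt p. \tag{16}$$

**Lemma 5.3:** *There is an absolute constant $C_0\ge2$ such that, for each $\delta\in(0,1)$, with probability at least $1-\delta/3$ the function $r$ in* (15) *is Lipschitz with constant*

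$$L:=C_0\sqrt{D\log(2D/\delta)}. \tag{17}$$

**Proof:** Put $S:=\max_{\|z\|=1}\|F(z)\|$ and $\Gamma(z):=F'(z)(I-zz^*)$. By homogeneity, $\|F\|\le e^2S$ on the ball of radius $1+2/D$. Cauchy's estimates give $\|F'\|\le e^2DS$ and $\|F''\|\le e^2D^2S$ on the unit ball. Thus $F$ and $\Gamma$ are $24D^2S$-Lipschitz on the unit sphere.

Take a $1/(48D^2)$-net $\mathcal N$ of the sphere with at most $(97D^2)^n$ points. Then

$$S\le2\max_{\mathcal N}\|F\|,\qquad\max_{\|z\|=1}\|\Gamma(z)\|\le\sqrt D\max_{\mathcal N}\|A\|+S/2.$$

The norm of the Gaussian matrix $[F(z)\ \ A(z)]$ exceeds $C(\sqrt p+t)$ with probability at most $4e^{-t^2}$, by [26, Theorem 4.4.5] applied to its real and imaginary parts. A union bound gives $\max\|\Gamma\|\le C\sqrt{pD\log(2D/\delta)}$ with the required probability.

The norm $\|F(z)\|$ does not depend on the phase of $z$, so it is $\frac\pi2\max\|\Gamma\|$-Lipschitz on the sphere. The map $x\mapsto x/\|x\|$ is $1$-Lipschitz on $Q$, and (16) completes the proof. ■

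The next lemma replaces Lemma 4.4. Its flow is the average of all paths of a random linear homotopy.

**Lemma 5.4:** *For $F\notin\Sigma$ there is a function $\beta_F\ge0$ on $\mathbb{CP}^p$ such that*

$$1\le\int\bar u\,dz+\int\beta_F\|\nabla\bar u\|\,dz \tag{18}$$

*for every Lipschitz function $\bar u$ that equals one near the roots of $F$. Moreover, for $0<s_0\le1/2$,*

$$\mathbb E\int_{\{\|F(z)\|>s_0\}}\beta_F(z)^2\,H(\|F(z)\|)^{m-2}\,dz\le\frac{Cp^2}{D_0}\log\frac p{s_0}. \tag{19}$$

**Proof:** (a) *Construction.* Let $\tilde F$ be an independent Kostlan system, and put $F^t:=F\cos t+\tilde F\sin t$ for $0\le t\le\pi/2$. The set $\Sigma+\mathbb RF$ has positive real codimension. Hence, almost surely, $F^t$ avoids $\Sigma$ and its roots form smooth curves $\zeta_1(t),\dots,\zeta_{\mathcal B}(t)$. For smooth $\bar u$,

$$1\le\frac1{\mathcal B}\sum_j\bar u(\zeta_j(\pi/2))+\int_0^{\pi/2}\frac1{\mathcal B}\sum_j\|\nabla\bar u(\zeta_j(t))\|\,\|\dot\zeta_j(t)\|\,dt. \tag{20}$$

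We average over $\tilde F$ with $F$ fixed. By unitary invariance, the first term has mean $\int\bar u\,dz$.

At a unit vector $z$ with $F(z)\ne0$, write

$$s:=\|F(z)\|,\qquad w:=F(z)/s,\qquad A_t:=A(z)\cos t+\tilde A(z)\sin t.$$

If $F^t(z)=0$, then $\partial_tF^t(z)=-F(z)/\sin t$. The speed of a root at $z$ is therefore $s\|A_t^{-1}\mathsf D^{-1/2}w\|/\sin t$.

For $t>0$ and measurable $\Xi\ge0$, the Kac–Rice formula [5,9] states that

$$\mathbb E_{\tilde F}\sum_j\Xi(\zeta_j(t),\tilde F)=\frac{\pi^p}{p!}\int\frac{e^{-s^2\cot^2t}}{(\pi\sin^2t)^p}\;\mathbb E_{\tilde F}\big[\mathcal B\,|\det A_t|^2\,\Xi(z,\tilde F)\mid F^t(z)=0\big]\,dz.$$

The fraction inside the integral is the density of $F^t(z)$ at zero. The conditioning does not affect $\tilde A(z)$. Thus (20) gives (18) with

$$\beta_F(z):=\int_0^{\pi/2}\frac{s\,e^{-s^2\cot^2t}}{\sin^{2p+1}t}\,Y_t\,dt,\qquad Y_t:=\frac1{p!}\,\mathbb E_{\tilde A}\big[|\det A_t|^2\|A_t^{-1}\mathsf D^{-1/2}w\|\big].$$

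Since $|\det A|^2\|A^{-1}\|=|\det A|\,\|\operatorname{adj}A\|$, the function $\beta_F$ is bounded outside every neighbourhood of the roots. Mollification therefore extends (18) to Lipschitz $\bar u$.

(b) *The matrix factor.* Now let $F$ be random and fix $z$. The variables $s$, $w$ and $A(z)$ are independent, $w$ is uniform on the unit sphere, and each $A_t$ is a standard Gaussian matrix.

For such a matrix, Gram–Schmidt orthogonalization gives $|\det A|^2=X_1\cdots X_p$, where the $X_k$ are independent Gamma variables of shape $k$. We may take $X_1$ to be the squared distance of any chosen row from the span of the others. The corresponding column of $A^{-1}$ has squared norm $1/X_1$. With $\|\cdot\|_{\mathrm F}$ the Frobenius norm, it follows that

$$\mathbb E\big[|\det A|^4\|A^{-1}\|_{\mathrm F}^2\big]=p\prod_{k=2}^pk(k+1)=\tfrac12\,p\cdot p!\,(p+1)!.$$

Jensen's inequality and averaging over $w$ give $\mathbb EY_t^2\le(p+1)/(2D_0)\le p/D_0$. By Minkowski's inequality and the substitution $v=s\cot t$,

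$$\mathbb E[\beta_F(z)^2\mid s]\le\frac p{D_0}J(s)^2,\qquad J(s):=\int_0^\infty\Big(1+\frac{v^2}{s^2}\Big)^{p-1/2}e^{-v^2}dv. \tag{21}$$

(c) *The scalar factor.* Stirling's inequalities give $\psi\le2$ and $\psi(\sqrt p)\ge2/e$. For $s\le\sqrt p$,

$$J(s)\psi(s)=\int_s^\infty\frac{\sigma\,\psi(\sigma)}{\sqrt{\sigma^2-s^2}}\,d\sigma\le\int_s^\infty\Big(1+\sqrt{\frac s{\sigma-s}}\Big)\psi(\sigma)\,d\sigma\le1+5\sqrt s\le6p^{1/4},$$

where the last integral was split at $\sigma=s+1$. The ratio

$$\frac{\Psi(s)}{s\psi(s)}=\int_0^1\lambda^{2p-1}e^{s^2(1-\lambda^2)}d\lambda$$

increases with $s$, so it is at most $C/\sqrt p$ for $s\le\sqrt p$. In this range (16) gives

$$J^2H^{m-2}\psi=(J\psi)^2\,\frac\Psi\psi\,H^{-2}\le\frac{Cp}s.$$

For $s>\sqrt p$ we have $J(s)\le J(\sqrt p)\le Cp^{1/4}$ and $H^{m-2}\le1$. Consequently

$$\int_{s_0}^\infty J^2H^{m-2}\psi\,ds\le Cp\log(p/s_0).$$

Together with (21), this proves (19). ■

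**Theorem 5.5:** *Let $F$ be a Kostlan system and let $\tau,\delta\in(0,1)$. Run Algorithm 1 with* (15), (17) *and $\epsilon:=H(\tau)$. With probability at least $1-\delta$ over $F$, the algorithm stops almost surely at a point $x$ with $\|F(x/\|x\|)\|\le\tau$, and*

$$\mathbb E[N_\epsilon\mid F]\le\frac C{\delta^2}\,\frac D{D_0}\;p^7\log\frac{2D}\delta\;\log^2\frac{2p}\tau.$$

**Proof:** Suppose that $F\notin\Sigma$ and that the event of Lemma 5.3 occurs. Since $L\ge1$, we may use

$$G:=\{x:\ 1+1/(4m)<\|x\|<2-1/(4m)\}$$

in Corollary 4.3. From $4\le n\le2m$ we obtain $|G|\ge(\frac342^n-e^{1/2})\omega_n\ge|Q|/2$.

A uniform point of $G$ can be written as $\lambda z$, where $z$ is uniform on the unit sphere and $\lambda$ is an independent complex scalar with uniform phase and $|\lambda|<2$. For admissible $u$, put $\bar u(z):=\mathbb E_\lambda u(\lambda z)$. This is a Lipschitz function on $\mathbb{CP}^p$ that equals one near the roots, and $\|\nabla\bar u(z)\|\le2\mathbb E_\lambda\|\nabla u(\lambda z)\|$ almost everywhere.

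Hence (18) gives (11) with $a=1/|G|$ and $b(x)=2\beta_F(x/\|x\|)/|G|$. Corollary 4.3 yields

$$\mathbb E[N_\epsilon\mid F]\le CI_1(1+p^4L^2I_2), \tag{22}$$

where

$$I_1:=\frac1{|Q|}\int_{\{r>\epsilon\}}r^{-m}dx,\qquad I_2:=\int_{\{r>\epsilon/2\}}\beta_F^2\,r^{m-2}\,dz.$$

We bound the unconditional means of these two quantities. Put $\ell:=\log(2p/\tau)$. By (16), $\epsilon\ge\tau/\sqrt{ep}$, and $r(z)>\epsilon/2$ implies $\|F(z)\|>\tau/(2e)$. For fixed $x$, the variable $r(x)^m$ is uniform on $(0,1)$. These facts and (19) give

$$\mathbb EI_1=m\log(1/\epsilon)\le Cp\ell,\qquad\mathbb EI_2\le Cp^2\ell/D_0.$$

By Markov's inequality, each $I_j$ exceeds $3/\delta$ times its mean with probability at most $\delta/3$. Substituting these bounds and (17) into (22) proves the theorem. ■

## 6. Concluding remarks

A coordinate search that tolerates a random relative increase of about $2/n$ in the merit function drives the residual of a Lipschitz system of non-zero degree below any tolerance. Its cost is bounded through volumes and the adjugate of the Jacobian, and the heights of the ridges between local minimizers do not enter the bound separately. With a different flow, the same analysis solves most complex Kostlan systems from residual norms alone. For equal degrees, the number of evaluations is logarithmic in the degree.

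The method needs uniform samples from $Q$ and a Lipschitz bound, and we give no bound for an arbitrary prescribed starting point. The powers of $n$ and $p$ have not been optimized, and no numerical experiments are reported. Square real Kostlan systems are not covered by Theorem 5.5, because real homotopy paths can turn back at folds.
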